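\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\def\RR{\mathbb R}
\def\EE{\mathcal E}
\def\BE{\mathbb E}
\def\BP{\mathbb P}
\def\TE{\widetilde{\mathbb E}}
\def\TP{\widetilde{\mathbb P}}
\def\OV{\overline V}
\def\om{\overline m}
\def\bV{\mathbf V}
\def\bB{\mathbf B}
\def\hr{\widehat\rho}
\def\hx{\widehat\xi}
\def\hm{\widehat m}
\def\la{\langle}
\def\ra{\rangle}
\def\Lip{\operatorname{Lip}}

\title{Consensus-Based Optimization on Hypersurfaces:\\ A Sharp Mean-Field Limit for Arbitrary Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
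We study the Consensus-Based Optimization dynamics on compact hypersurfaces $\Gamma\subset\RR^d$ introduced by Fornasier, Huang, Pareschi and S\"unnen. Their mean-field estimate requires a Lipschitz cost function $\EE$, and its constant is doubly exponential in the inverse temperature $\alpha$. For smooth positive initial densities, such as the uniform one, we prove that the mean square error of $N$ particles on a bounded time interval is at most $C\kappa/N$. Here $1/\kappa$ is the average of $e^{-\alpha(\EE-\operatorname{ess\,inf}\EE)}$ over $\Gamma$, and $C$ depends neither on $\EE$ nor on $\alpha$. In particular, $N\gg\alpha^{d-1}$ particles suffice for every Lipschitz cost function. A lower bound shows that the factor $\kappa$ is optimal. Since no regularity of $\EE$ enters, we also construct solutions obeying the same estimate for merely measurable cost functions, and we obtain propagation of chaos in total variation.
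\end{abstract}

\section{Introduction}

Many derivative-free optimization methods evolve a population of agents that share the values of a cost function. Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} is a method of this kind with a convergence theory, which usually has two parts. First, the particle system is approximated by a mean-field equation. Second, Laplace's principle shows that the solution of this equation concentrates near a global minimizer when a parameter $\alpha$, the inverse temperature, is large \cite{CCTT,FHPS2,FKR}. To combine the two parts one has to know how many particles the first one requires when $\alpha$ is large.

We address this question for the model of Fornasier, Huang, Pareschi and S\"unnen \cite{FHPS}. Let $\Gamma\subset\RR^d$, $d\ge2$, be a compact connected $\mathcal C^\infty$ hypersurface without boundary. We denote by $\gamma$ its signed distance function, by $P=I-\nabla\gamma\nabla\gamma^T$ the tangential projection, and by $dv$ the surface measure normalized to mass one. Given $\EE:\Gamma\to[0,\infty)$ and $\alpha,\lambda,\sigma>0$, set
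\begin{gather*}
v_{\alpha,\EE}(\rho)=\frac{\int_\Gamma v\,e^{-\alpha\EE(v)}d\rho(v)}{\int_\Gamma e^{-\alpha\EE(v)}d\rho(v)},\qquad
\Sigma(v,\mu)=\sigma|v-\mu|P(v),\\
b(v,\mu)=-\lambda P(v)(v-\mu)-\frac{\sigma^2}{2}|v-\mu|^2\Delta\gamma(v)\nabla\gamma(v).
\end{gather*}
The particles start independently with law $\rho_0$, are driven by independent Brownian motions $B^i$ in $\RR^d$, and solve
\begin{equation}\label{particles}
dV^i_t=b\big(V^i_t,v_{\alpha,\EE}(\rho^N_t)\big)dt+\Sigma\big(V^i_t,v_{\alpha,\EE}(\rho^N_t)\big)dB^i_t,\qquad \rho_t^N=\frac1N\sum_{j=1}^N\delta_{V_t^j}.
\end{equation}
The mean-field dynamic is
\begin{equation}\label{mf}
d\OV_t=b\big(\OV_t,v_{\alpha,\EE}(\rho_t)\big)dt+\Sigma\big(\OV_t,v_{\alpha,\EE}(\rho_t)\big)dB_t,\qquad\rho_t=\operatorname{law}(\OV_t),
\end{equation}
and the mean-field PDE is
\begin{equation}\label{PDE}
\partial_t\rho_t=\lambda\nabla_\Gamma\cdot\big(P(v)(v-v_{\alpha,\EE}(\rho_t))\rho_t\big)+\frac{\sigma^2}2\Delta_\Gamma\big(|v-v_{\alpha,\EE}(\rho_t)|^2\rho_t\big).
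\end{equation}
Let $\OV^i$ solve \eqref{mf} with initial datum $V_0^i$ and noise $B^i$. Theorem 3.1 of Ref.~\cite{FHPS} states that, for Lipschitz $\EE$, any $\rho_0$ and $t\le T$,
\begin{equation}\label{old}
\BE|V^i_t-\OV^i_t|^2\le C_0T\big(1+C_0Te^{C_0T}\big)N^{-1}.
\end{equation}
The constant $C_0$ produced by the proof contains the factor $\alpha\Lip(\EE)e^{\alpha(\sup\EE-\inf\EE)}$. Thus \eqref{old} is informative only when $N$ is doubly exponential in $\alpha$.

The theory has developed considerably since then. In $\RR^d$ the mean-field limit was proved without a rate by Huang and Qiu \cite{HQ}, with a rate on an event of large probability in Ref.~\cite{FKR}, and with the Monte Carlo rate in every $L^p$ by Gerber, Hoffmann and Vaes \cite{GHV}. The time-discrete algorithm is treated in Ref.~\cite{BRV}. Gerber, Hoffmann, Kim and Vaes \cite{GHKV} obtained a bound uniform in time when $\sigma$ is exponentially small in $\alpha$, and long-time bounds for variants of the model appear in Refs.~\cite{HK,BEZ,BDP}. An intrinsic model on Riemannian manifolds is studied in Ref.~\cite{HKP}. To our knowledge, all these works assume that $\EE$ is at least locally Lipschitz, and none bounds the mean-field error polynomially in $\alpha$ for general cost functions.

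Our main result is that the error is controlled by the single number
\begin{equation}\label{kappa}
\kappa=\Big(\int_\Gamma e^{-\alpha(\EE(v)-\underline\EE)}dv\Big)^{-1}\in[1,\infty),\qquad\underline\EE=\operatorname{ess\,inf}\EE .
\end{equation}
If $\rho_0$ has a smooth positive density, then Theorem \ref{thmmain} gives
\begin{equation}\label{new}
\BE\sup_{t\le T}|V^i_t-\OV^i_t|^2\le C\,\frac\kappa N,\qquad C=C(\Gamma,\rho_0,\lambda,\sigma,T).
\end{equation}
There is no assumption on the minimizers of $\EE$ and no relation between $\lambda$, $\sigma$ and $\alpha$. For Lipschitz cost functions $\kappa\le C(1+\alpha\Lip(\EE))^{d-1}$, so the double exponential in \eqref{old} becomes a polynomial. Theorem \ref{thmsharp} shows that the factor $\kappa$, and with it the exponent $d-1$, cannot be improved. The bound $C\kappa/N$ is what importance sampling gives for estimating $v_{\alpha,\EE}(\rho_t)$ from $N$ \emph{independent} samples \cite{APSS}, so the interaction changes this bound only by a constant factor. The estimate also holds for every Borel cost function, for the solutions constructed in Section \ref{secwp}.

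The assumption on $\rho_0$ is absent from Ref.~\cite{FHPS}, although it covers the uniform initialization used in the simulations there. Some assumption is needed, because a constant valid for all $\rho_0$ must grow at least exponentially in $\alpha$ (Remark \ref{remnec}). For arbitrary $\rho_0$ we improve the constant in \eqref{old} to $e^{C(1+\alpha\Lip(\EE))^3}$ (Proposition \ref{propany}).

Let us describe the proof. It uses the relative entropy method of Yau \cite{Yau} and of Jabin and Wang \cite{JW}, which was extended to interactions in the diffusion coefficient in Refs.~\cite{GGP,JM}. Here the diffusion may degenerate, and we must not differentiate the weights. There are three ingredients.
\begin{itemize}
\item The vector $\sum_je^{-\alpha\EE(V^j)}(V^i-V^j)$ does not contain the weight of particle $i$. Consequently, if the reference measure is multiplied by the square of the total weight, all derivatives of $\EE$ disappear from the entropy balance.
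\item We measure the entropy conditionally on a finite-dimensional random density that follows the empirical consensus point. This entropy is $O(\kappa^\delta)$ for every $\delta>0$. Random reference densities are familiar for systems with common noise, see Ref.~\cite{Nik}; ours is driven by the particles themselves.
\item The Fisher information allows us to replace the weight by a local average, an idea that goes back to Guo, Papanicolaou and Varadhan \cite{GPV}. This removes the loss $\kappa^\delta$. The observable vanishes at the consensus point to the same order as the noise, so the degeneracy does no harm.
\end{itemize}

Section \ref{secwp} constructs solutions of \eqref{particles}, \eqref{mf} and \eqref{PDE} for Borel cost functions. Section \ref{secmf} proves the mean-field estimate and its optimality. Classical tools are collected in the Appendix.

\section{Well-posedness}\label{secwp}

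Except in Section \ref{secany}, we fix $T>0$ and work under the following assumption.

\begin{assu}\label{assu}
The function $\EE:\Gamma\to[0,\infty)$ is Borel measurable, and $\rho_0$ has a strictly positive $\mathcal C^\infty$ density with respect to $dv$.
\end{assu}

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\Gamma,\rho_0,\lambda,\sigma,T$. We identify measures with their densities and write $\la\rho,g\ra=\int g\,d\rho$. Solutions of \eqref{particles} and \eqref{mf} take values in $\Gamma$. Consensus points lie in the convex hull $K$ of $\Gamma$, and $b,\Sigma$ are bounded and Lipschitz on $\Gamma\times K$. We put
\[
w=e^{-\alpha(\EE-\underline\EE)},\qquad f=\kappa w,\qquad m(\rho)=v_{\alpha,\EE}(\rho)=\frac{\la\rho,fv\ra}{\la\rho,f\ra},
\]
so that $\int f\,dv=1$ and $0<f\le\kappa$ almost everywhere.

The dynamics depends on $(\alpha,\EE)$ only through $w$. By a \emph{smooth weight} we mean any $w\in\mathcal C^\infty(\Gamma)$ with $0<w\le1$, and then $\kappa=1/\int w\,dv$. The regularizations $w^{[n]}=e^{\Delta_\Gamma/n}w$ are smooth weights with the same $\kappa$ as $w$, and they converge to $w$ in $L^1$. Objects built from $w^{[n]}$ carry the superscript $[n]$.

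For a frozen consensus point $\mu\in K$, one particle has the generator
\[
L_\mu\varphi=\frac{\sigma^2}2|v-\mu|^2\Delta_\Gamma\varphi-\lambda(v-\mu)\cdot\nabla_\Gamma\varphi .
\]
We denote its adjoint by $L^*_\mu$ and set $c_0=\sup_{\mu\in K}\|L_\mu^*1\|_\infty$. The coefficients are polynomials in $\mu$. One has $\Delta_\Gamma=\sum_lX_l^2$ for the vector fields $X_l=P(v)e_l$ \cite[Chapter 3]{Hsu}. Hence $|v-\mu|^2\Delta_\Gamma$ equals $\sum_{a,l}((v-\mu)_aX_l)^2$ up to first order terms, and Theorem \ref{thmlinear} applies to $L_\mu$ and $L_\mu^*$, uniformly in $\mu$.

\subsection{Well-posedness for the interacting particle system \eqref{particles}}

Write $\bV=(V^1,\dots,V^N)$ and $\bB=(B^1,\dots,B^N)$. For $N\ge2$ and $x\in\Gamma^N$ define
\[
Z=\frac1N\sum_jf(x_j),\quad q_i=\frac{f(x_i)}{NZ},\quad m=m(x)=\sum_jq_jx_j,\quad m^{-i}=\frac{\sum_{j\ne i}q_jx_j}{1-q_i}.
\]
Then $\sum_iq_i=1$, \emph{neither $m^{-i}$ nor $(1-q_i)Z$ depends on $x_i$}, and
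\begin{equation}\label{loo}
m=(1-q_i)m^{-i}+q_ix_i,\quad x_i-m=(1-q_i)(x_i-m^{-i}),\quad|m-m^{-i}|\le Cq_i .
\end{equation}
Below, $\nabla_i$ and $L^{(i)}_\mu$ denote $\nabla_\Gamma$ and $L_\mu$ acting on $x_i$.

\begin{lemma}\label{lemloo}
For a smooth weight, the generator of \eqref{particles} is
\begin{equation}\label{split}
\mathcal L=\mathcal L_0-\lambda\sum_iq_i(x_i-m)\cdot\nabla_i,\qquad\mathcal L_0=\sum_i(1-q_i)^2L^{(i)}_{m^{-i}} .
\end{equation}
If $g\in\mathcal C^\infty(\Gamma)$ is positive and $Q=Z^2\prod_jg(x_j)$, then
\begin{equation}\label{adjoint}
\mathcal L_0^*Q=Q\sum_i(1-q_i)^2\,\frac{L^*_{m^{-i}}g}{g}(x_i).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{loo} we have $|x_i-m|^2=(1-q_i)^2|x_i-m^{-i}|^2$ and
\[
x_i-m=(1-q_i)^2(x_i-m^{-i})+q_i(x_i-m),
\]
which gives \eqref{split}. The function $(1-q_i)^2Q=((1-q_i)Z)^2\prod_jg(x_j)$ depends on $x_i$ only through $g(x_i)$, and $m^{-i}$ is constant in $x_i$. This gives \eqref{adjoint}.
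\end{proof}

For Lipschitz weights, \eqref{particles} has a pathwise unique strong solution, which stays on $\Gamma^N$ \cite[Theorem 2.1]{FHPS}. Let $\bV^{[n]}$ be this solution for the weight $w^{[n]}$.

\begin{theorem}\label{thmparticle}
Under Assumption \ref{assu}, for each $N$ the laws of $(\bV^{[n]},\bB)$ on $[0,T]$ are tight, and every limit point $(\bV,\bB)$ is a weak solution of \eqref{particles}. Along the corresponding subsequence, for every $\mu\in\mathcal C([0,T],K)$,
\begin{equation}\label{conv}
\int_0^T\BE|m^{[n]}(\bV^{[n]}_t)-\mu_t|^2dt\longrightarrow\int_0^T\BE|m(\bV_t)-\mu_t|^2dt .
\end{equation}
\end{theorem}

\begin{proof}
A single particle does not move, so let $N\ge2$. In this proof $C_N$ may depend on $N$ and $\kappa$, but not on $n$.

$\bullet$ \textit{Step 1:} We show that, for Borel sets $A\subset\Gamma^N$ of volume $|A|$,
\begin{equation}\label{ui}
\sup_n\sup_{t\le T}\BP(\bV^{[n]}_t\in A)\to0\quad\text{as }|A|\to0 .
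\end{equation}
Fix $n$ and drop it from the notation. The last term of $\mathcal L$ in \eqref{split} is removed by a Girsanov transformation with kernels $\frac\lambda\sigma q_i\frac{V^i-m}{|V^i-m|}$, set to zero where $V^i=m$. The squares of these kernels sum to at most $\lambda^2/\sigma^2$. We obtain a measure $\BP_0$ under which $\bV$ has generator $\mathcal L_0$ and the same initial law, and $\BE_0(d\BP/d\BP_0)^2\le e^{\lambda^2T/\sigma^2}$.

For smooth $\varphi\ge0$, the function $u_t(x)=\BE_0[\varphi(\bV_t)\mid\bV_0=x]\ge0$ is the smooth solution of $\partial_tu=\mathcal L_0u$, by Theorem \ref{thmlinear} and It\^o's formula. Taking $g=1$ in \eqref{adjoint} yields $\frac d{dt}\int u_tZ^2\le c_0N\int u_tZ^2$. Therefore
\[
\BE_0\big[\varphi(\bV_t)1_{\{Z(\bV_0)\ge\varepsilon\}}\big]\le\|\rho_0\|_\infty^N\,\varepsilon^{-2}\int u_tZ^2\le C_N\varepsilon^{-2}\int\varphi .
\]
By the Cauchy--Schwarz inequality,
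\[
\BP(\bV^{[n]}_t\in A)\le\BP\big(Z^{[n]}(\bV_0)<\varepsilon\big)+C_N\varepsilon^{-1}|A|^{1/2}.
\]
The positive variables $Z^{[n]}(\bV_0)$ converge in probability to $Z(\bV_0)>0$. Hence the first term tends to zero with $\varepsilon$, uniformly in $n$, and \eqref{ui} follows.

$\bullet$ \textit{Step 2:} Tightness holds because the coefficients are bounded. By Skorokhod's theorem we may realize a convergent subsequence so that it converges uniformly, almost surely. The limit inherits \eqref{ui}, first for open sets and then for Borel sets by outer regularity.

The maps $m^{[n]}:\Gamma^N\to K$ converge to $m$ in measure. By Lusin's theorem, $m$ agrees with a continuous $K$-valued map outside a set of arbitrarily small volume. Together with \eqref{ui} this gives
\[
\int_0^T\BE|m^{[n]}(\bV^{[n]}_t)-m(\bV_t)|^2dt\to0 .
\]
This proves \eqref{conv} and the convergence of the coefficients in $L^2(\Omega\times[0,T])$. We may therefore pass to the limit in the martingale identities for $B^i$, for $M^i=V^i-V^i_0-\int_0^\cdot b(V^i,m(\bV))dt$, and for their brackets. Thus $\bB$ is a Brownian motion in the filtration of $(\bV,\bB)$, and the martingale $M^i-\int_0^\cdot\Sigma(V^i,m(\bV))dB^i$ has zero quadratic variation.
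\end{proof}

\begin{definition}
A weak solution of \eqref{particles} is \emph{admissible} if its law is one of the limit points in Theorem \ref{thmparticle}.
\end{definition}

\begin{remark}
If $\EE$ is Lipschitz, pathwise uniqueness and the Yamada--Watanabe theorem show that the admissible solution is the strong solution of Ref.~\cite{FHPS}. For general Borel $\EE$ we do not claim uniqueness for \eqref{particles}. Our estimates hold for every admissible solution.
\end{remark}

\subsection{Well-posedness for the mean-field dynamic \eqref{mf}}

Let $\mu:[0,T]\to K$ be Borel. The SDE with coefficients $b(\cdot,\mu_t)$ and $\Sigma(\cdot,\mu_t)$ has a unique strong solution, since they are Lipschitz near $\Gamma$. It stays on $\Gamma$ by It\^o's formula for $\gamma$, as in Ref.~\cite{FHPS}. Let $\rho^\mu_t$ be its law when it starts from $\rho_0$. By Theorem \ref{thmlinear}, $\rho^\mu$ is the smooth solution of $\partial_t\rho=L^*_{\mu_t}\rho$.

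For the same reason, the solution operator $U_{s,t}$ of this equation preserves positivity. Comparison with the sub- and supersolutions $e^{\mp c_0(t-s)}$ gives
\begin{equation}\label{maxpr}
e^{-c_0T}\le U_{s,t}1\le e^{c_0T}.
\end{equation}

\begin{lemma}\label{lemsta}
For Borel paths $\mu,\mu'$ in $K$, $t\le T$ and even $s\geq0$,
\begin{equation}\label{flow}
\rho_t^\mu\ge c,\qquad\|\rho_t^\mu\|_{H^s}\le C_s,\qquad\|\rho^\mu_t-\rho_t^{\mu'}\|_\infty\le C\int_0^t|\mu_\tau-\mu'_\tau|d\tau .
\end{equation}
For continuous positive probability densities $\rho,\rho'$,
\begin{equation}\label{stab}
|m(\rho')-m(\rho)|\le\frac{\operatorname{diam}K}{\min\rho'}\,\|\rho'-\rho\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
The lower bound follows from \eqref{maxpr}. The other two bounds in \eqref{flow} follow from Theorem \ref{thmlinear}(ii) and Sobolev embedding, because $\rho^\mu-\rho^{\mu'}$ solves the equation with source $(L^*_{\mu_t}-L^*_{\mu'_t})\rho_t^{\mu'}$. For \eqref{stab}, use $\int f\,dv=1$ in the identity
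\[
m(\rho')-m(\rho)=\frac{\la\rho'-\rho,f\,(v-m(\rho))\ra}{\la\rho',f\ra}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thmmf}
Under Assumption \ref{assu}, equation \eqref{mf} has a unique strong solution on $[0,T]$. Its law satisfies the first two bounds in \eqref{flow}, and $\om_t:=m(\rho_t)$ is continuous. Moreover $\om^{[n]}\to\om$ and $\rho^{[n]}\to\rho$ uniformly.
\end{theorem}

\begin{proof}
Solutions correspond to Borel fixed points of $(\mathcal T\mu)_t=m(\rho^\mu_t)$. By Lemma \ref{lemsta}, $\mathcal T\mu$ is continuous and $|(\mathcal T\mu)_t-(\mathcal T\mu')_t|\le C\int_0^t|\mu-\mu'|$. Hence an iterate of $\mathcal T$ is a contraction of $\mathcal C([0,T],K)$, and there is exactly one fixed point. For $c\le\rho\le C$ we have $|m^{[n]}(\rho)-m(\rho)|\le C\kappa\|w^{[n]}-w\|_{L^1}$. The last assertion then follows from Gronwall's inequality and \eqref{flow}.
\end{proof}

\subsection{Well-posedness for the PDE \eqref{PDE}}

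The law just constructed solves \eqref{PDE}. Conversely, let $(\nu_t)$ be a weakly continuous curve of probability measures that solves \eqref{PDE} weakly, with $\nu_0=\rho_0$. The path $\mu_t=m(\nu_t)$ is Borel, and Theorem \ref{thmlinear}(iii) gives $\nu=\rho^\mu$. So $\mu$ is the fixed point of $\mathcal T$, and $\nu=\rho$.

\section{Mean-field limit}\label{secmf}

We first reduce the problem to the error of the consensus point. Put
\[
\xi_t=m(\bV_t)-\om_t,\qquad\mathcal X=\int_0^T\BE|\xi_t|^2dt,\qquad\mathcal U=\max_i\sup_{t\le T}\BE|V_t^i-\OV_t^i|^2 .
\]

\begin{lemma}\label{lemcouple}
Every weak solution of \eqref{particles} satisfies
\[
\max_i\BE\sup_{t\le T}|V^i_t-\OV^i_t|^2\le C\mathcal X,\qquad\mathcal X\le C(\mathcal U+N^{-1}).
\]
\end{lemma}

\begin{proof}
Since $b$ and $\Sigma$ are Lipschitz, the first bound follows from the inequalities of Doob and Gronwall, as in the classical coupling method \cite{Sz}. For the second, It\^o's formula for $|V^i-\OV^i|^2$ gives
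\[
\BE\int_0^T|\Sigma(V^i_t,m(\bV_t))-\Sigma(\OV^i_t,\om_t)|_F^2\,dt\le C\mathcal U+C\sqrt{\mathcal U\mathcal X}.
\]
The Frobenius norm of $P$ is $\sqrt{d-1}$. Hence, both for $Y=V^i$ and for $Y=\OV^i$, and with a constant independent of $\rho_0$,
\begin{equation}\label{qv}
\BE\int_0^T\big(|Y_t-m(\bV_t)|-|Y_t-\om_t|\big)^2dt\le C\mathcal U+C\sqrt{\mathcal U\mathcal X}.
\end{equation}
The integrand is at least $c\,(\xi_t\cdot(2Y_t-m(\bV_t)-\om_t))^2$. Take $Y=\OV^i$ and average over $i$. The result is at least $c\,\xi_t^T\mathsf C_t\xi_t$, where $\mathsf C_t$ is the empirical covariance matrix of the i.i.d.\ points $\OV^i_t$.

The covariance of $\rho_t$ is bounded below, because $\rho_t\ge c$ and $\Gamma$ lies in no hyperplane. By Chebyshev's inequality, the smallest eigenvalue of $\mathsf C_t$ is at least $c$ outside an event of probability $C/N$. Thus $\mathcal X\le C(N^{-1}+\mathcal U+\sqrt{\mathcal U\mathcal X})$, which proves the claim.
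\end{proof}

\subsection{A conditional entropy estimate}\label{secent}

In Sections \ref{secent} and \ref{seccons} the weight is smooth and $N\ge C_*\kappa$, where $C_*\ge2$ is a large constant. We fix $\delta\in(0,1/d]$ and set $k=\lceil(d+1)/(4\delta)\rceil$. Constants may now depend on $\delta$. They do not depend on the parameter $\Lambda_0$ below until it is fixed in Proposition \ref{propclose}.

We begin by discarding initial configurations of small total weight. The variable $Z(\bV_0)$ has mean $z_0=\la\rho_0,f\ra\ge\min\rho_0$ and variance at most $\kappa z_0/N$. Choose a smooth $\chi:\RR\to[0,1]$ that vanishes below $z_0/4$ and equals one above $z_0/2$. Chebyshev's inequality gives $1-\BE\chi(Z(\bV_0))\le C\kappa/N\le1/2$. Define
\[
d\TP=\frac{\chi(Z(\bV_0))}{\BE\chi(Z(\bV_0))}\,d\BP .
\]
This changes only the initial law, which remains smooth and exchangeable, and
\begin{equation}\label{tilt}
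\TP\le2\BP,\qquad\|\TP-\BP\|_{TV}\le C\kappa/N .
\end{equation}

Next we construct the reference density. Let $\Lambda=\Lambda_0\kappa^{1/(2k)}$, with $\Lambda_0\geq1$ large. Let $F$ be the span of the eigenfunctions of $-\Delta_\Gamma$ with eigenvalues in $(0,\Lambda]$, let $\Pi$ be the spectral projection onto $F$, and let $D=\dim F\ge1$. By Weyl's law and the choice of $k$,
\begin{equation}\label{dim}
D\Lambda+D\log\kappa\le C\Lambda^{(d+1)/2}\le C\Lambda_0^d\,\kappa^\delta .
\end{equation}
We equip $F$ with the norm $\|\cdot\|_*=\|\cdot\|_{H^{2d+2k+2}}$ and the associated Lebesgue measure. Recall that $H^{2d}(\Gamma)$ is an algebra and embeds in $\mathcal C^2(\Gamma)$.

Let $\zeta_0\in F$ be independent of $(\bV_0,\bB)$, with i.i.d.\ coordinates in an orthonormal basis. We choose their density smooth, even, supported in $[-a,a]$ and bounded by $1/a$, where $a=(ND)^{-1/2}$. Then $\|\zeta_0\|_*\le N^{-1/2}$. Define $\zeta_t\in F$ by the linear ODE
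\begin{equation}\label{ode}
\dot\zeta_t=\Pi G(t,\bV_t,\zeta_t),\qquad G(t,x,\zeta)=L^*_{m(x)}\zeta+\big(L^*_{m(x)}-L^*_{\om_t}\big)\rho_t .
\end{equation}
Set $\hr_t=\rho_t+\zeta_t$ and $r=(1-\Pi)G$. The functions $\zeta$, $G$ and $r$ have integral zero on $\Gamma$, and
\begin{equation}\label{hatrho}
\partial_t\hr_t=L^*_{m(\bV_t)}\hr_t-r_t .
\end{equation}
We regard $\hr$, $r$ and similar quantities either as random variables or as functions of $(t,x,\zeta)$.

\begin{lemma}\label{lemref}
If $C_*$ and $\Lambda_0$ are large enough, then almost surely, for all $t\le T$,
\begin{gather}
\|\zeta_t\|_*\le C\Big(N^{-1/2}+\int_0^t|\xi_s|ds\Big),\qquad\|r_t\|_{H^{2d}}\le C\Lambda^{-k}\big(\|\zeta_t\|_*+|\xi_t|\big),\label{zeta}\\
\|\hr_t\|_*\le C,\qquad\hr_t\ge c .\label{pos}
\end{gather}
\end{lemma}

\begin{proof}
The projection $\Pi$ is orthogonal for $\|\cdot\|_*$. By Theorem \ref{thmlinear}(i) and \eqref{flow},
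\[
\frac12\frac d{dt}\|\zeta_t\|_*^2=(G,\zeta_t)_*\le C\|\zeta_t\|_*^2+C|\xi_t|\,\|\zeta_t\|_* .
\]
This gives the bounds on $\|\zeta_t\|_*$ and $\|\hr_t\|_*$. The bound on $r_t$ follows from $\|(1-\Pi)G\|_{H^{2d}}\le\Lambda^{-k}\|G\|_{H^{2d+2k}}$. Finally, apply Duhamel's formula and \eqref{maxpr} to \eqref{hatrho}, path by path. This yields $\hr_t\ge e^{-c_0T}\min\rho_0-CN^{-1/2}-C\Lambda^{-k}$.
\end{proof}

The pair $(\bV_t,\zeta_t)$ is a diffusion with generator $\mathcal A=\mathcal L+\Pi G\cdot\nabla_\zeta$. As $\zeta_t$ stays in a fixed ball, we may cut off $G$ and replace $F$ by a large torus. Theorem \ref{thmlinear}(iii) then shows that under $\TP$ the pair has a smooth density $p_t(x,\zeta)$, which solves $\partial_tp=\mathcal A^*p$. Its support is compact, and \eqref{pos} holds on it.

Let $\pi_t$ be the density of $\zeta_t$. Near the support of $p$ put $Q=Z^2\prod_i\hr(x_i)$ and $h=p/Q$, and extend $h$ by zero. We define
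\begin{gather*}
H_t=\int p_t\log\frac{p_t}{\pi_t(\zeta)\prod_i\hr(x_i)},\qquad I_t=\sum_i\int_{\{h>0\}}p_t\,|x_i-m|^2|\nabla_i\log h|^2,\\
\eta_t=\rho_t^N-\hr_t,\qquad y_t=1+\frac N\kappa\int_0^t\TE|\xi_s|^2ds .
\end{gather*}
Thus $H_t\ge0$ is the mean relative entropy of the law of $\bV_t$ given $\zeta_t$ with respect to $\hr_t^{\otimes N}$. By \eqref{zeta},
\begin{equation}\label{zetay}
\TE\|\zeta_t\|_*^2\le C\kappa y_t/N .
\end{equation}

The next lemma is a large deviation bound. Let $\Psi(s)=\min\{|s|,s^2\}$.

\begin{lemma}\label{lemconc}
Let $g$ be a real function on $\Gamma$, depending measurably on $\zeta_t$. Assume $\|g\|_\infty\le CA$ and $\la\hr_t,|g|\ra\le C$, where $A\ge1$ is deterministic. Then
\begin{equation}\label{conc}
\TE\,\Psi(\la\eta_t,g\ra)\le CA\,\frac{1+H_t}N .
\end{equation}
Moreover, $\TE\|\eta_t\|^2_{H^{-2d}}\le C(1+H_t)/N$.
\end{lemma}

\begin{proof}
Fix $\zeta_t$. The variance of $g$ under $\hr_t$ is at most $CA$. By Bernstein's inequality, the event $|\la\eta_t,g\ra|\ge s$ has $\hr_t^{\otimes N}$-probability at most $2e^{-2cN\Psi(s)/A}$. Hence $\exp(cN\Psi(\la\eta_t,g\ra)/A)$ has $\hr_t^{\otimes N}$-mean at most $3$. The entropy inequality \eqref{DV}, applied conditionally on $\zeta_t$, gives \eqref{conc}.

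In particular, $\TE\la\eta_t,\phi\ra^2\le C\|\phi\|_\infty^2(1+H_t)/N$ for bounded deterministic $\phi$. An $L^2$-normalized eigenfunction $\phi_j$ with eigenvalue $\ell_j$ satisfies $\|\phi_j\|_\infty^2\le C(1+\ell_j)^d$, by Sobolev embedding. The second claim follows because $\sum_j(1+\ell_j)^{-d}<\infty$.
\end{proof}

\begin{lemma}\label{lement}
For $t\le T$,
\[
\sup_{s\le t}H_s+\int_0^tI_s\,ds\le C\Lambda_0^d\,\kappa^\delta(1+\log y_t)+C\Lambda_0^{-2k}y_t .
\]
\end{lemma}

\begin{proof}
We follow the quantity $S_t=\int p_t\log h$ in three steps.

$\bullet$ \textit{Step 1:} Let $\mathcal A_0=\mathcal L_0+\Pi G\cdot\nabla_\zeta$ and $R=(\mathcal A_0^*Q-\partial_tQ)/Q$. We claim that
\begin{equation}\label{balance}
S_t-S_0+\frac{\sigma^2}4\int_0^tI_s\,ds\le\int_0^t\Big(\TE R+\frac{\lambda^2}{\sigma^2}\Big)ds .
\end{equation}
For $\varepsilon>0$ let $\beta(h)=(h+\varepsilon)\log(h+\varepsilon)-\varepsilon\log\varepsilon$ and $\psi=h\beta'-\beta$. Then $0\le\psi(h)\le h$, and $\psi(h)\to h$ as $\varepsilon\to0$. The chain rule gives
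\[
h\,\mathcal A_0\beta'(h)=\mathcal A_0\psi(h)-\frac{\sigma^2}2\sum_i\frac{|x_i-m|^2|\nabla_ih|^2}{h+\varepsilon}.
\]
Since $\frac d{dt}\int Q\beta(h)=\int p\,\mathcal A\beta'(h)-\int\psi(h)\partial_tQ$, formula \eqref{split} yields
\begin{align*}
\frac d{dt}\int Q\beta(h)={}&\int Q\psi(h)R-\frac{\sigma^2}2\sum_i\int Q\,\frac{|x_i-m|^2|\nabla_ih|^2}{h+\varepsilon}\\
&-\lambda\sum_i\int Q\,\frac{h\,q_i}{h+\varepsilon}\,(x_i-m)\cdot\nabla_ih .
\end{align*}
By Young's inequality and $\sum_iq_i^2\le1$, the last line is at most half of the dissipation plus $\lambda^2/\sigma^2$. Integrating in time and letting $\varepsilon\to0$ proves \eqref{balance}.

$\bullet$ \textit{Step 2:} We estimate $R$. We have $\nabla_\zeta\cdot\Pi G=\operatorname{Tr}_F(\Pi L^*_m)$ and $\Pi G+\partial_t\rho_t=L_m^*\hr-r$. Together with \eqref{adjoint}, this gives
\[
R=\sum_i\frac{(1-q_i)^2L^*_{m^{-i}}\hr-L^*_m\hr}{\hr}(x_i)-\operatorname{Tr}_F(\Pi L_m^*)+\sum_i\frac r{\hr}(x_i).
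\]
By \eqref{loo} and \eqref{pos}, the first sum is bounded by $C\sum_iq_i=C$. The trace equals $\sum_{\phi_j\in F}(L_m^*\phi_j,\phi_j)_{L^2}$, so its modulus is at most $CD\Lambda$. The last sum equals $N\la\eta,r/\hr\ra$, because $r$ has integral zero. By \eqref{pos} it is at most $CN\|\eta\|_{H^{-2d}}\|r\|_{H^{2d}}$. Lemmas \ref{lemref} and \ref{lemconc} now give
\[
\TE R\le CD\Lambda+CH_t+CN\Lambda^{-2k}\,\TE\big[\|\zeta_t\|_*^2+|\xi_t|^2\big].
\]
Using \eqref{zetay} and $\kappa\Lambda^{-2k}=\Lambda_0^{-2k}$, we obtain
\begin{equation}\label{balance2}
S_t-S_0+\frac{\sigma^2}4\int_0^tI_s\,ds\le CD\Lambda+C\int_0^tH_s\,ds+C\Lambda_0^{-2k}y_t .
\end{equation}

$\bullet$ \textit{Step 3:} We compare $S$ with $H$. On the support of $p_0$ we have $Z\ge z_0/4$ and $\pi_0\le(ND)^{D/2}$. Therefore
\[
S_0\le C+\frac D2\log(ND)-\sum_i\TE\log\Big(1+\frac{\zeta_0}{\rho_0}(V_0^i)\Big)\le C+\frac D2\log(ND).
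\]
For the last inequality we used $-\log(1+s)\le-s+s^2$ for $|s|\le1/2$. The linear terms have mean zero because $\zeta_0$ is centered and independent of $\bV_0$, and each quadratic term is at most $C/N$.

At time $t$ we use $Z\le\kappa$ and the Gaussian bound \eqref{gauss}:
\[
H_t=S_t+2\,\TE\log Z(\bV_t)-\int\pi_t\log\pi_t\le S_t+2\log\kappa+\frac D2\log\frac{C\,\TE\|\zeta_t\|_*^2}{D}.
\]
By \eqref{zetay}, the terms $\log(ND)$ cancel, and
\[
H_t\le S_t-S_0+CD(1+\log\kappa+\log y_t).
\]
We insert \eqref{balance2} and \eqref{dim}. Since $y$ is nondecreasing, Gronwall's inequality concludes the proof.
\end{proof}

\subsection{The error of the consensus point}\label{seccons}

A direct application of \eqref{conc} to $f$ would lose the factor $1+H_t$. The next lemma avoids this loss. We fix $t$, drop it from the notation, and write $x=\bV_t$. Put
\begin{gather*}
\hm=m(\hr),\qquad\hx=m(x)-\hm,\qquad\widehat z=\la\hr,f\ra\in[c,C],\\
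\Theta=\frac1N\sum_iq_if(x_i)\,(x_i-m)\cdot(x_i-\hm).
\end{gather*}
From $f\le\kappa$ and \eqref{stab} we get
\begin{equation}\label{easy}
|\Theta|\le C\kappa/N,\qquad|\xi-\hx|\le C\|\zeta\|_* .
\end{equation}

\begin{lemma}\label{lemcons}
Let $M=\kappa^{1-1/d}$. For every $\varepsilon\in(0,1]$,
\[
\Big|\TE\big[\widehat z\,|\hx|^2-\Theta\big]\Big|\le\varepsilon\,\TE|\hx|^2+\frac{CM}{\varepsilon N}(1+H+I).
\]
\end{lemma}

\begin{proof}
$\bullet$ \textit{Step 1:} Let $\tau=\kappa^{-2/d}$ and $J=-\int_0^\tau\nabla_\Gamma e^{s\Delta_\Gamma}f\,ds$. Then $f=e^{\tau\Delta_\Gamma}f+\nabla_\Gamma\cdot J$. Set $f^\flat=e^{\tau\Delta_\Gamma}f-J\cdot\nabla_\Gamma\log\hr$. Since $\tau^{-(d-1)/2}=\sqrt\tau\,\kappa=M$, the bounds \eqref{heat} and \eqref{pos} give
\begin{equation}\label{flat}
\|f^\flat\|_\infty+\|J\|_\infty\le CM,\qquad\|f^\flat\|_{L^1}+\|J\|_{L^1}\le C .
\end{equation}
For $\mu\in K$, the product rule yields $f(v)(v-\mu)=g(v,\mu)+\Phi(v,\mu)$, where
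\[
g(v,\mu)=(v-\mu)f^\flat(v)-J(v),\qquad\Phi_a(v,\mu)=\frac1{\hr}\,\nabla_\Gamma\cdot\big(\hr\,(v-\mu)_aJ\big)
\]
for $a=1,\dots,d$. In particular $\la\hr,\Phi(\cdot,\mu)\ra=0$. We also have $\la\rho^N,f(v-m)\ra=0$ and $\la\hr,f(v-m)\ra=-\widehat z\,\hx$. Consequently
\begin{equation}\label{ident}
\widehat z\,|\hx|^2=T_1+\frac1N\sum_i\hx\cdot\Phi(x_i,m),\qquad T_1=\hx\cdot\la\eta,g(\cdot,m)\ra .
\end{equation}

$\bullet$ \textit{Step 2:} Let $\hx^{-i}=m^{-i}-\hm$ and
\[
T_2=\frac1N\sum_i(1-q_i)^2\,\hx^{-i}\cdot\Phi(x_i,m^{-i}).
\]
By \eqref{loo}, $\hx-(1-q_i)\hx^{-i}=q_i(x_i-\hm)$. Hence, using \eqref{loo} again and \eqref{flat},
\begin{gather*}
\hx\cdot(x_i-m)-(1-q_i)^2\hx^{-i}\cdot(x_i-m^{-i})=q_i(x_i-m)\cdot(x_i-\hm),\\
\big|\hx\cdot g(x_i,m)-(1-q_i)^2\hx^{-i}\cdot g(x_i,m^{-i})\big|\le CMq_i .
\end{gather*}
Inserting $\Phi=f(v-\mu)-g$ into \eqref{ident} and summing over $i$, we find
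\begin{equation}\label{ident2}
\big|\widehat z\,|\hx|^2-\Theta-T_1-T_2\big|\le CM/N .
\end{equation}

$\bullet$ \textit{Step 3:} As $|\hx|\le\operatorname{diam}K$, for every real $s$ we have
\begin{equation}\label{young}
|\hx|\,|s|\le\varepsilon|\hx|^2+C\varepsilon^{-1}\Psi(s).
\end{equation}
Each component of $g(\cdot,m)$ is a combination, with bounded random coefficients, of the functions $f^\flat$, $v_af^\flat$ and $J_a$. By \eqref{flat}, Lemma \ref{lemconc} applies to these functions with $A=M$. Thus
\[
\TE|T_1|\le C\varepsilon\,\TE|\hx|^2+\frac{CM}{\varepsilon N}(1+H).
\]

$\bullet$ \textit{Step 4:} We have $(1-q_i)^2p=h\,((1-q_i)Z)^2\prod_j\hr(x_j)$, and $(1-q_i)Z$, $m^{-i}$ and $\hx^{-i}$ do not depend on $x_i$. So when we integrate by parts in $x_i$, the derivative falls on $h$ alone:
\[
\TE T_2=-\frac1N\sum_i\int Q\,(1-q_i)\,\big(\hx^{-i}\cdot(x_i-m)\big)\,J(x_i)\cdot\nabla_ih .
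\]
The factor $x_i-m$ matches the weight in $I$, and $\nabla_ih=0$ where $h=0$. Hence
\[
|\TE T_2|\le\frac{\sqrt I}N\Big(\TE\sum_i|\hx^{-i}|^2|J(x_i)|^2\Big)^{1/2}.
\]
By $|\hx^{-i}|\le|\hx|+Cq_i$, \eqref{flat} and \eqref{young}, the sum is at most
\[
CMN|\hx|^2\la\rho^N,|J|\ra+CM^2\le CMN\big(|\hx|^2+\Psi(\la\eta,|J|\ra)\big)+CM^2 .
\]
Lemma \ref{lemconc} now gives
\begin{align*}
|\TE T_2|&\le C\Big(\frac{MI}N\Big)^{1/2}\Big(\TE|\hx|^2+\frac{M(1+H)}N\Big)^{1/2}\\
&\le\varepsilon\,\TE|\hx|^2+\frac{CM}{\varepsilon N}(1+H+I).
\end{align*}
We insert the bounds on $T_1$ and $T_2$ into \eqref{ident2} and rescale $\varepsilon$.
\end{proof}

\begin{proposition}\label{propclose}
One can choose $\Lambda_0$, depending only on $\Gamma,\rho_0,\lambda,\sigma,T,\delta$, so that
\[
\int_0^T\TE|\xi_t|^2dt+\sup_{t\le T}\TE\|\zeta_t\|_*^2\le C\frac\kappa N,\qquad\sup_{t\le T}H_t+\int_0^TI_t\,dt\le C\kappa^\delta .
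\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lemcons} with $\varepsilon$ smaller than half the lower bound of $\widehat z$. Together with \eqref{easy} and \eqref{zetay}, it gives
\[
\TE|\xi_t|^2\le\frac{C\kappa}N\big(y_t+\kappa^{-1/d}(H_t+I_t)\big).
\]
We integrate in time and use Lemma \ref{lement}. Since $\delta\le1/d$,
\[
y_t\le1+C\int_0^ty_s\,ds+C\Lambda_0^d(1+\log y_t)+C\Lambda_0^{-2k}y_t ,
\]
with $C$ independent of $\Lambda_0$. Fix $\Lambda_0$ so large that the last term is at most $y_t/4$. The preceding term is then at most $y_t/4+C'$ for a constant $C'$. Gronwall's inequality gives $y_T\le C$. The remaining bounds follow from \eqref{zetay} and Lemma \ref{lement}.
\end{proof}

\subsection{The main estimate and its optimality}

We can now state and prove the mean-field limit.

\begin{theorem}\label{thmmain}
Let $\rho_0$ have a strictly positive smooth density, and let $\lambda,\sigma,T>0$. There is a constant $C=C(\Gamma,\rho_0,\lambda,\sigma,T)$ with the following property. For every Borel function $\EE:\Gamma\to[0,\infty)$, every $\alpha>0$, every $N\ge1$ and every admissible solution of \eqref{particles},
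\begin{equation}\label{main1}
\max_{i\le N}\BE\sup_{t\le T}|V^i_t-\OV^i_t|^2+\int_0^T\BE\big|v_{\alpha,\EE}(\rho^N_t)-v_{\alpha,\EE}(\rho_t)\big|^2dt\le C\,\frac\kappa N,
\end{equation}
with $\kappa$ given by \eqref{kappa}. Moreover, for $1\le j\le N$,
\begin{equation}\label{main2}
\sup_{t\le T}\big\|\operatorname{law}(V^1_t,\dots,V^j_t)-\rho_t^{\otimes j}\big\|_{TV}^2\le C\,\frac{j\kappa}N .
\end{equation}
\end{theorem}

\begin{remark}
Laplace's principle gives $\kappa=e^{o(\alpha)}$ for every fixed $\EE$. More precisely, $\kappa\le e/|\{\EE\le\underline\EE+1/\alpha\}|$. Considering a ball around a minimizer, we obtain
\[
\kappa\le C(1+\alpha\Lip(\EE))^{d-1}\quad\text{and}\quad\kappa\le C(1+\alpha\|\EE\|_{\mathcal C^2})^{(d-1)/2}
\]
for Lipschitz and $\mathcal C^2$ cost functions, respectively.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Take $\delta=1/d$. The left-hand sides are bounded, so we may assume $N\ge C_*\kappa$.

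Suppose first that the weight is smooth. Proposition \ref{propclose} and \eqref{tilt} give $\mathcal X\le C\kappa/N$. By convexity, the relative entropy of the $\TP$-law of $\bV_t$ with respect to $\rho_t^{\otimes N}$ is at most
\[
H_t+\TE\sum_i\log\frac{\hr_t}{\rho_t}(V_t^i)\le H_t+N\,\TE\Big[\la\eta_t,\zeta_t/\rho_t\ra+\int\frac{\zeta_t^2}{\rho_t}dv\Big]\le C\kappa .
\]
Here we used $\log(1+s)\le s$ and $\int\zeta_t\,dv=0$, and then Lemma \ref{lemconc} and Proposition \ref{propclose}. Relative entropy with respect to a product measure is superadditive over disjoint blocks of variables. By exchangeability, the marginal of $j$ particles therefore has relative entropy at most $C\kappa/\lfloor N/j\rfloor$. Pinsker's inequality and \eqref{tilt} give \eqref{main2}.

For general $\EE$, apply these bounds to the weights $w^{[n]}$, which all have the same $\kappa$. The bound $\mathcal X\le C\kappa/N$ passes to the limit by \eqref{conv} and Theorem \ref{thmmf}. So does \eqref{main2}, since total variation is lower semicontinuous under weak convergence. Lemma \ref{lemcouple} completes the proof of \eqref{main1}.
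\end{proof}

The order $\kappa/N$ is attained when the large values of the weight do not concentrate at a single point.

\begin{theorem}\label{thmsharp}
Under Assumption \ref{assu}, let $\nu,\theta\in(0,1]$ and suppose that
\begin{equation}\label{nondeg}
\inf_{\mu\in K}\int_\Gamma w(v)^2|v-\mu|^2dv\ge\nu\int_\Gamma w(v)\,dv .
\end{equation}
There are $c,\kappa_0>0$, depending only on $\Gamma,\rho_0,\lambda,\sigma,T,\nu,\theta$, such that for $\kappa\ge\kappa_0$ and $N\ge\kappa^{1+\theta}$ every admissible solution satisfies
\[
\max_{i\le N}\sup_{t\le T}\BE|V_t^i-\OV_t^i|^2\ge c\,\frac\kappa N .
\]
\end{theorem}

\begin{remark}
Let $\EE(v)=\min\{|v-a|,|v-a'|\}$ with distinct $a,a'\in\Gamma$. Then $\kappa\asymp\alpha^{d-1}$ for large $\alpha$. We have $w\ge1/e$ within distance $1/\alpha$ of $a$ and of $a'$, and every $\mu$ is at distance at least $|a-a'|/2$ from one of these points. So \eqref{nondeg} holds with $\nu$ independent of $\alpha$. For this fixed Lipschitz function the error has exact order $\alpha^{d-1}/N$ in the range of the theorem. In the same way, the order is $\alpha^{(d-1)/2}/N$ for a smooth $\EE$ with at least two global minimizers, all nondegenerate. We do not claim that every individual cost function attains the order $\kappa/N$.
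\end{remark}

\begin{proof}[Proof of Theorem \ref{thmsharp}]
By Lemma \ref{lemcouple}, it suffices to show $\mathcal X\ge c\kappa/N$ for large $\kappa_0$. For large $n$, the weight $w^{[n]}$ satisfies \eqref{nondeg} with $\nu/2$. By \eqref{conv} and Theorem \ref{thmmf}, we may therefore assume that $w$ is smooth. We use Proposition \ref{propclose} with $\delta=\frac12\min\{\theta,1/d\}$, noting that $N\ge C_*\kappa$ for large $\kappa_0$.

Fix $t$ and let $g=fw|v-\hm|^2$. By \eqref{nondeg} and \eqref{pos}, both $\la\hr,g\ra$ and $\la\hr,f\ra$ lie in $[c,C]$. Lemma \ref{lemconc} with $A=\kappa$ gives
\[
\TE\big[\Psi(\la\eta,g\ra)+\Psi(\la\eta,f\ra)\big]\le C\kappa^{1+\delta}/N\le C\kappa^{-\theta/2}.
\]
Hence $\la\rho^N,g\ra/\la\rho^N,f\ra\ge c$ with $\TP$-probability at least $1/2$, if $\kappa_0$ is large. Writing $x_i-m=(x_i-\hm)-\hx$ in the definition of $\Theta$, we get
\[
\Theta\ge\frac\kappa N\,\frac{\la\rho^N,g\ra}{\la\rho^N,f\ra}-\frac{C\kappa}N|\hx|,
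\qquad\text{so}\qquad
\TE\Theta\ge\frac\kappa N\big(c-C\kappa^{-\theta}\big)-\TE|\hx|^2 .
\]
Apply Lemma \ref{lemcons} with $\varepsilon=1$ and integrate in time. This gives
\[
C\int_0^T\TE|\hx_t|^2dt\ge\frac\kappa N\big(c-C\kappa^{-\theta}-C\kappa^{\delta-1/d}\big).
\]
By \eqref{easy}, \eqref{zeta} and $\TP\le2\BP$, the left-hand side is at most $C(\mathcal X+N^{-1})$. The claim follows for large $\kappa_0$.
\end{proof}

\subsection{Arbitrary initial distributions}\label{secany}

We finally return to the hypotheses of Ref.~\cite{FHPS}. A coupling argument in $L^p$, with $p$ of order $\alpha$, removes one exponential from \eqref{old}. It uses the fact that the ratio of the weights enters $L^p$ bounds only with the power $1/p$, a feature also present in the moment estimates of Ref.~\cite{GHKV}.

\begin{proposition}\label{propany}
Let $\EE$ be Lipschitz and $A=1+\alpha\Lip(\EE)$. There is $C=C(\Gamma,\lambda,\sigma,T)$ such that $\mathcal U\le e^{CA^3}/N$ for every probability measure $\rho_0$ on $\Gamma$.
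\end{proposition}

\begin{proof}
Extend $\EE$ to $K$ with the same Lipschitz constant, so that $q_i\le e^{CA}/N$ on $K^N$. Let $p=2A$. Along a segment in $K^N$ with direction $(u_i)_{i\le N}$, the derivative of $m$ is bounded almost everywhere by
\[
CA\sum_iq_i|u_i|\le CA\Big(\sum_iq_i|u_i|^p\Big)^{1/p}\le CA\Big(\frac1N\sum_i|u_i|^p\Big)^{1/p}.
\]
The difference $m(\OV^1_t,\dots,\OV^N_t)-\om_t$ is the average of the centered, bounded, i.i.d.\ vectors $w(\OV^i_t)(\OV^i_t-\om_t)$, divided by a number that is at least $e^{-CA}$. By Hoeffding's inequality, its $L^p$ norm is at most $a:=e^{CA}N^{-1/2}$, after enlarging $C$.

Let $U=V^1-\OV^1$. By exchangeability, $\|\xi_t\|_{L^p}\le CA\|U_t\|_{L^p}+a$. It\^o's formula and the inequalities of H\"older and Young give
\[
\frac d{dt}\BE|U_t|^p\le Cp^2\|U_t\|_{L^p}^{p-2}\big(\|U_t\|^2_{L^p}+\|\xi_t\|_{L^p}^2\big)\le Cp^2A^2\big(\BE|U_t|^p+a^p\big).
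\]
Therefore $\BE|U_t|^2\le\|U_t\|^2_{L^p}\le a^2e^{CpA^2t}$.
\end{proof}

\begin{remark}\label{remnec}
In this generality, exponential growth in $\alpha$ is unavoidable. Let $\EE$ be Lipschitz with a unique minimizer $v^*$, and take $a\in\Gamma\setminus\{v^*\}$. Choose $\varepsilon>0$ such that $\EE\ge\underline\EE+2\varepsilon$ outside the ball of radius $|a-v^*|/4$ around $v^*$. Let $N=\lceil e^{\varepsilon\alpha}\rceil$ and $\rho_0=(1-\frac1N)\delta_a+\frac1Ndv$.

With probability at least $1/4$, all particles start at $a$ and never move. On the other hand, linearity and \eqref{maxpr} give $\rho_t\ge e^{-c_0T}N^{-1}dv$. So the proportion of the mass of $w\rho_t$ outside the ball is at most $e^{c_0T}N\kappa e^{-2\varepsilon\alpha}$, which tends to zero. Hence $|\om_t-a|\ge|a-v^*|/2$ on $[0,T]$ for large $\alpha$. By \eqref{qv} with $Y=V^1$, the error $\mathcal U$ stays bounded away from zero, although $N$ is exponential in $\alpha$.
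\end{remark}

\section{Conclusions}

For smooth positive initial densities, the mean-field error of CBO on a compact hypersurface is at most $C\kappa/N$, with one constant for all Borel cost functions and all temperatures. This order is attained. For Lipschitz cost functions, polynomially many particles in $\alpha$ therefore suffice, whatever the set of minimizers.

Several questions remain. Our estimates concern a finite time horizon, and we have not tracked the dependence of $C$ on $T$, $\sigma$ or the dimension. Uniqueness for the particle system with a discontinuous cost function is not proved. Finally, the proof uses the isotropy of the noise and the compactness of $\Gamma$, so anisotropic and unconstrained models require further work.

\section{Appendix}

On a compact Riemannian manifold we use the norms $\|g\|_{H^s}=\|(1-\Delta)^{s/2}g\|_{L^2}$. The following result on degenerate parabolic equations is classical, see Ref.~\cite{OR}. We include the short proof.

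\begin{theorem}\label{thmlinear}
On a compact smooth Riemannian manifold without boundary, let $A_t=\sum_{l=1}^{l_0}X_{l,t}^2+X_{0,t}+a_t$. Assume that the vector fields $X_{l,t}$ and the functions $a_t,r_t$ are Borel in $t\in[0,T]$ and bounded in every $\mathcal C^j$. Let $s\ge0$ be even.
\begin{itemize}
\item[(i)] For smooth $g$, $(A_tg,g)_{H^s}\le C_s\|g\|_{H^s}^2$. The constant depends only on $s$, $l_0$, the manifold and the bounds on the coefficients.
\item[(ii)] For smooth $g_0$, the equation $\partial_tg=A_tg+r_t$ has a unique solution that is Lipschitz in time with values in every $\mathcal C^j$. It satisfies
\[
\|g_t\|_{H^s}\le e^{C_st}\Big(\|g_0\|_{H^s}+\int_0^t\|r_\tau\|_{H^s}d\tau\Big).
\]
\item[(iii)] Let $(\nu_t)$ be a weakly continuous curve of probability measures that solves $\partial_t\nu=A_t^*\nu$ weakly. If $\nu_0$ has a smooth density, then $\nu$ is the smooth solution of this equation.
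\end{itemize}
\end{theorem}

\begin{proof}
Let $W=(1-\Delta)^{s/2}$, which is a differential operator. For a vector field $X$,
\[
WX^2=X^2W+2X[W,X]+[[W,X],X],
\]
and both commutators have order at most $s$. As $X^*=-X-\operatorname{div}X$,
\[
(WX^2g,Wg)_{L^2}\le-\|XWg\|_{L^2}^2+C\|XWg\|_{L^2}\|g\|_{H^s}+C\|g\|_{H^s}^2\le C\|g\|^2_{H^s}.
\]
The lower order terms are treated in the same way, which proves (i). By (i), the spectral Galerkin approximations are bounded in every $H^s$, and compactness gives existence in (ii). The estimate and uniqueness also follow from (i).

The adjoint $A_t^*$ has the same form as $A_t$, so there is a smooth solution $g$ of $\partial_tg=A_t^*g$ with $g_0=\nu_0$. Given a smooth $\varphi$, solve $\partial_\tau u+A_\tau u=0$ on $[0,t]$ with $u_t=\varphi$. Then $\la\nu_\tau-g_\tau,u_\tau\ra$ is constant in $\tau$, which proves (iii).
\end{proof}

We also used the following standard facts.
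\begin{itemize}
\item The Gaussian bounds for the heat kernel of $\Gamma$ and its gradient \cite{CLY} imply, for $0<s\le1$ and $p\in\{1,\infty\}$,
\begin{equation}\label{heat}
\|e^{s\Delta_\Gamma}g\|_\infty\le Cs^{-\frac{d-1}2}\|g\|_{L^1},\qquad\|\nabla_\Gamma e^{s\Delta_\Gamma}g\|_{L^p}\le Cs^{-\frac12}\|g\|_{L^p}.
\end{equation}
By Weyl's law, $-\Delta_\Gamma$ has at most $C\Lambda^{(d-1)/2}$ eigenvalues in $[0,\Lambda]$ for $\Lambda\ge1$.
\item For probability measures $\nu\ll\nu'$ and bounded measurable $Y$,
\begin{equation}\label{DV}
\int Y\,d\nu\le\int\log\frac{d\nu}{d\nu'}\,d\nu+\log\int e^Yd\nu' .
\end{equation}
\item Gaussians maximize entropy: a probability density $g$ on $\RR^D$ satisfies
\begin{equation}\label{gauss}
-\int g\log g\le\frac D2\log\Big(\frac{2\pi e}D\int|z|^2g(z)\,dz\Big).
\end{equation}
\end{itemize}

\end{document}
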